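# EXACT SEPARATION OF SAMPLE EIGENVALUES ACROSS NARROW GAPS, UNIFORMLY IN THE POPULATION COVARIANCE

Claude

*Autonomous unpublished manuscript*

Let $B=(1/N)T^{1/2}XX^*T^{1/2}$, where $T\ne0$ is an arbitrary $n\times n$ nonnegative definite matrix and $X$ has $N$ independent isotropic columns. Let $x>0$ lie at distance $d>0$ from the support of the Marčenko–Pastur law determined by $T$ and $N$. Let $m$ be the Stieltjes transform of that law, and put $M=Nd^2m'(x)$. We bound the probability that $B$ fails to have exactly the predicted number of eigenvalues on each side of $x$. It is at most $CM^{1-q/2}$ when quadratic forms in the columns satisfy a moment bound of order $q>2$, and at most $Ce^{-M/C}$ when they satisfy the Hanson–Wright inequality. The constants do not depend on $n$, $N$, $T$ or $x$, and no regularity of the spectrum is assumed. For Gaussian columns the probability is at least $e^{-CM}$, provided $C\le M\le Nm(x)^2/(Cm'(x))$.

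*Key words and phrases.* Random matrix, exact separation, Stieltjes transform, barrier method.

## 1. Introduction.

This paper concerns the number of eigenvalues of $B=(1/N)T^{1/2}XX^*T^{1/2}$ on either side of a given point. Here $X$ is $n\times N$ with columns $X_1,\dots,X_N$, and $T\neq0$ is nonnegative definite with eigenvalues $t_1\ge\dots\ge t_n$. Bai and Silverstein (1998, 1999), cited below as BS (1998) and BS (1999), proved that a gap of fixed width in the limiting spectrum eventually divides the eigenvalues of $B$ exactly as a corresponding interval divides those of $T$. Our aim is to find how wide the gap has to be, for given $n$, $N$ and $T$.

The question comes from the detection problem of Silverstein and Combettes (1992), in which the number of sources is read off as the number of sample eigenvalues above a gap. When samples are scarce, this gap has only just opened. Its edges may be close to a cusp, to a small group of weak sources, or to the origin, and these cases have different scales. We show that one quantity governs all of them.

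We first recall the deterministic description of the spectrum. Let

$$z(w)=w+\frac1N\sum_i\frac{t_iw}{w-t_i},\qquad z'(w)=1-\frac1N\sum_i\frac{t_i^2}{(w-t_i)^2}.\tag{1.1}$$

Let $F$ be the distribution whose Stieltjes transform $m(\zeta)=\int(\lambda-\zeta)^{-1}dF(\lambda)$ satisfies $z(-1/m(\zeta))=\zeta$ for $\operatorname{Im}\zeta>0$. This is the law $F^{c_n,H_n}$ of BS (1999), which approximates the spectral distribution of $(1/N)X^*TX$. Denote its support by $S$.

**LEMMA 1.1** [Silverstein and Choi (1995)]. *A real number $x$ is outside $S$ if and only if $x=z(w)$ for some real $w\ne0$ which is not an eigenvalue of $T$ and has $z'(w)>0$. In that case $m(x)=-1/w$.*

For $x>0$ outside $S$, put

$$i(x)=\begin{cases}\#\{i:t_i>-1/m(x)\},&m(x)<0,\\ N,&m(x)>0.\end{cases}$$

We say that $x$ *separates exactly* if it is not an eigenvalue of $B$ and exactly $i(x)$ eigenvalues of $B$ exceed it. Let $\pi(x)$ be the probability that this fails.

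**THEOREM 1.1** [BS (1998, 1999)]. *Let the entries of $X$ come from one infinite array of i.i.d. standardized variables with finite fourth moment. Suppose that $n/N$ has a positive finite limit, that $\|T\|$ is bounded and that the spectral distribution of $T$ converges. If a fixed neighborhood of $[a,b]\subset(0,\infty)$ misses $S$ for all large $n$, then almost surely, for all large $n$, every point of $[a,b]$ separates exactly.*

Knowles and Yin (2017) locate the eigenvalues to within $N^{-2/3+\varepsilon}$ at edges satisfying a regularity condition, for bounded $T$ and entries with all moments. Fan, Ma, Paquette and Wang (2026) extend this to columns with dependent coordinates, again at regular edges; see also Ma and Misiakiewicz (2026) and Chen and Lyu (2026). For $T=I$, tail bounds at the scale of the fluctuations are due to Feldheim and Sodin (2010) for symmetric subgaussian entries, and to Ledoux and Rider (2010) for Gaussian entries. The nonasymptotic bounds of Brailovskaya and van Handel (2024) need no regularity, but their errors are larger than the fluctuations at a regular edge.

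We use the following assumptions, in which $A$ ranges over Hermitian matrices and $\|A\|_F$ is the Frobenius norm.

(a) The $X_j$ are independent and $\mathsf EX_jX_j^*=I$.

(b) For some $q>2$, $\ \mathsf E|X_j^*AX_j-\operatorname{tr}A|^q\le\kappa\|A\|_F^q$.

(c) For all $t>0$, $\ \mathsf P(|X_j^*AX_j-\operatorname{tr}A|>t)\le2\exp\{-\kappa^{-1}\min(t^2/\|A\|_F^2,\ t/\|A\|)\}$.

Condition (b) holds for i.i.d. standardized entries with a finite moment of order $2q>4$ [BS (1998), Lemma 2.7]. It holds for every $q$ for isotropic log-concave columns, by Letwin's variance bound [recorded as Theorem 2.1 in Liu (2026)] and Carbery and Wright (2001). Condition (c) holds for independent standardized subgaussian entries [Rudelson and Vershynin (2013)].

With $d=\operatorname{dist}(x,S)$, define

$$M(x)=Nd^2m'(x)=N\int\frac{d^2}{(\lambda-x)^2}\,dF(\lambda),\qquad N_*(x)=\frac{Nm(x)^2}{m'(x)}.\tag{1.2}$$

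We will see that $M\le16N_*$ always. Our main results are the following.

**THEOREM 1.2.** *Let $n$, $N$ and $T$ be arbitrary, and let $x>0$ be outside $S$.*

(i) *Under* (a) *and* (b), $\ \pi(x)\le CM(x)^{1-q/2}$, *where $C$ depends only on $q$ and $\kappa$.*

(ii) *Under* (a) *and* (c), $\ \pi(x)\le Ce^{-M(x)/C}$, *where $C$ depends only on $\kappa$.*

**THEOREM 1.3.** *Let the entries of $X$ be independent standard Gaussian variables, real or complex, with $T$ real in the real case. There is an absolute constant $C$ such that, for all $n$, $N$, $T$ and all $x>0$ outside $S$,*

$$\pi(x)\ge e^{-CM(x)}\qquad\text{whenever}\quad C\le M(x)\le N_*(x)/C.$$

Thus exact separation holds with probability tending to 1 as soon as $M\to\infty$. For Gaussian data in the range of Theorem 1.3 this condition is also necessary, whatever $T$ may be. Applied at two points of one gap, Theorem 1.2 excludes eigenvalues between them.

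Here are four special cases. They follow from (1.2), which gives in particular $M\ge(N/4)F([x-2d,x+2d])$.

1. In the setting of Theorem 1.1, $M$ is of order $N$. For bounded entries, to which BS (1999) reduce the general case, that theorem follows from the Borel–Cantelli lemma.
2. Near an edge at which the density grows at least like a square root, $M\ge cNd^{3/2}$. This is the Tracy–Widom scale, with no logarithmic loss.
3. If $T=I$, $N/4\le n<N$ and $x=(1-\varepsilon)(1-\sqrt{n/N})^2$ with $0<\varepsilon\le1/2$, then $M\ge c(N-n)\varepsilon^{3/2}$. The difference $N-n$ may grow arbitrarily slowly.
4. If $x=(1+\varepsilon)\max S$ with $0<\varepsilon\le1$, then $M\ge N\varepsilon^2/4$ for every $T$ and every dimension.

For the detection problem we obtain an explicit sample size. Suppose $t_j>t_{j+1}>0$. Let $N_0$ be the minimum of $\sum_it_i^2/(w-t_i)^2$ over $(t_{j+1},t_j)$, attained at $w_0$, and let $\rho=\min(t_j-w_0,\,w_0-t_{j+1})/w_0$. By Lemma 1.1, the corresponding gap in $S$ opens when $N>N_0$.

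**COROLLARY 1.1.** *If $N>N_0$ and $x=z(w_0)$, then $i(x)=j$ and $M(x)\ge\rho^2(N-N_0)^2/(384N)$. Hence, under* (a) *and* (b) *with fixed $q$ and $\kappa$, exactly $j$ eigenvalues of $B$ exceed $x$ with probability tending to 1 whenever $\rho(N-N_0)/\sqrt N\to\infty$.*

The exponent in Theorem 1.2(i) cannot be improved, and $q=2$ is not enough. Take $T=I$, $n=2N$ and $x=\frac12\min S$. Let each column be zero with probability $n^{-q/2}$, and otherwise a Gaussian vector scaled so that (a) holds. Then (b) holds with bounded $\kappa$, and $M$ is of order $N$. A zero column destroys exact separation, and one occurs with probability of order $N^{1-q/2}$.

As in BS (1999), the proof adds columns and shows that no eigenvalue crosses a moving gap improperly. We first use a congruence to make the problem additive, so that we can start with no columns at all. Adding rank one terms one at a time goes back to Marčenko and Pastur (1967). Following the trace of the resolvent at a moving real point is the barrier method of Batson, Spielman and Srivastava (2012), applied to extreme sample eigenvalues by Srivastava and Vershynin (2013) and Chafaï and Tikhomirov (2018). Our points move along characteristics, as in Huang and Landon (2019) and Adhikari and Huang (2020). The new element is Lemma 3.1, by which a few such points bound one another's fluctuations. The bounds are summable over all scales, so no stability analysis of (1.1) is needed.

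## 2. A sequence of rank one perturbations.

Projecting the columns on the range of $T$ preserves (a)–(c), the function $z$ and the nonzero eigenvalues of $B$. We therefore assume $T$ invertible. Fix $x$ and put

$$w=-1/m(x),\qquad v=x/w,\qquad r=N_*/2,\qquad\delta=d\,m'(x)/|m(x)|.$$

Then

$$z'(w)=2r/N\le1,\qquad M=2r\delta^2,\qquad d/|w|=2r\delta/N.\tag{2.1}$$

For $0\le k\le N$ let

$$H_k=NwT^{-1}-v^{-1}\sum_{j\le k}X_jX_j^*,\qquad\text{so that}\quad H_N=(N/v)\,T^{-1/2}(xI-B)T^{-1/2}.\tag{2.2}$$

Define

$$g_k(s)=v+\operatorname{tr}(sI-H_k)^{-1},\qquad f_k=1/g_k,\qquad u_k(s)=v+X_{k+1}^*(sI-H_k)^{-1}X_{k+1}.$$

Both $g_k$ and $u_k$ are nonincreasing on real intervals free of eigenvalues of $H_k$. We have

$$\det(sI-H_{k+1})=v^{-1}u_k(s)\det(sI-H_k),\qquad g_{k+1}=g_k+u_k'/u_k.\tag{2.3}$$

The rational function $f_k$ maps the upper half plane into itself, so

$$f_k(s)=\frac1v+\sum_l\frac{c_l}{\nu_l-s},\qquad c_l>0,\ \nu_l\in\mathbb R.\tag{2.4}$$

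In particular, $f_k'$ is convex between poles.

At time $k$ we write $\tau=N-k$ and $R=R_k=\tau+r$, and we set

$$\sigma_k(s)=\frac{s-\tau}{R},\qquad V_k(s)=s-\tau-R\,(f_k(s)-1).$$

It will turn out that $V_k(s)$ is almost unchanged when $k$ increases by one and $s$ decreases by $f_k(s)$. Finally, put

$$\theta=10^{-7}\delta,\qquad\mu=r\theta^2=10^{-14}M/2.$$

**LEMMA 2.1.** *We have $\delta\le4$ and $V_0(N)=0$. On the interval $|\sigma_0(s)|\le3\theta$, the function $g_0$ is finite and positive, and $r/2\le R_0V_0'\le4r$.*

PROOF. The function $-1/m$ is analytic and nonzero on the disc of radius $d$ about $x$. It is injective there, since $z$ is a left inverse. Its derivative at $x$ is $\delta|w|/d$, so Koebe's one-quarter theorem gives $\delta\le4$. The same theorem on the disc of radius $d/16$ gives

$$|z(\omega)-x|<d/16\quad\text{for}\quad|\omega-w|<\delta|w|/64.$$

Put $\omega=Nw/s$ and $e=(z(\omega)-x)/\omega$. From (1.1),

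$$f_0(s)=\frac{s}{N(1-e)},\qquad f_0'(s)=\frac{1-z'(\omega)}{N(1-e)^2}.\tag{2.5}$$

Thus $f_0(N)=1$, $V_0(N)=0$ and $R_0V_0'(N)=r(1+r/N)(1+2r/N)\in[r,3r]$.

For complex $s$ with $|s-N|\le N\delta/100$ we have $|\omega-w|\le\delta|w|/96$. Hence $|e|\le d/(8|w|)=r\delta/(4N)\le1/2$, and so $|f_0(s)-s/N|\le r\delta/N$. Cauchy's estimate gives $|f_0''|\le8\cdot10^4r/(N^3\delta)$ on the disc of half this radius. Since $R_0\le3N/2$, the function $R_0V_0'$ differs from its value at $N$ by less than $r/10$ when $|\sigma_0|\le3\theta$. Positivity of $g_0$ follows from (2.5). □

For $-3\le i\le3$ let $y_i=V_0(N+i\theta R_0)$. By Lemma 2.1,

$$y_0=0,\qquad y_{i+1}-y_i\ge r\theta/2,\qquad|y_i|\le12r\theta.$$

Let $0<\varepsilon\le1/8$. An *$\varepsilon$-frame at time $k$* is a set of points $s_{-3}<\dots<s_3$, with span $J=[s_{-3},s_3]$, such that:

(F1) $J$ contains no eigenvalue of $H_k$, and $g_k>0$ on $J$.

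(F2) $|V_k(s_i)-y_i|\le\varepsilon r\theta$ for each $i$.

(F3) $\sigma_k(s_{-1})\le-\theta$, $\ \sigma_k(s_1)\ge\theta$, and $|\sigma_k|\le3\theta+13r\theta/R$ on $J$.

(F4) $V_k'\ge0$ on $J$.

The points $N+i\theta R_0$ form an $\varepsilon$-frame at time 0 for every $\varepsilon$. For any frame we have $\tau\in J$ and $|J|\ge2R\theta$, while $|V_k|\le13r\theta$ and $|\sigma_k|\le16\theta$ on $J$.

**LEMMA 2.2.** *If* (F1)–(F3) *hold, then $s_{-3}$ and $s_3$ can be moved inward, without changing the values of $V_k$ at them, so as to give an $\varepsilon$-frame.*

PROOF. By (F2), the values $V_k(s_i)$ increase strictly with $i$. Replace $s_3$ by the first point to the right of $s_2$ at which $V_k$ equals $V_k(s_3)$. There $V_k'\ge0$. Do the same on the left. Since $V_k'=1-Rf_k'$ is concave on $J$, it is nonnegative between the two new points. □

## 3. Size of two random quadratic forms.

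From now on $C$ and $c$ are positive constants depending at most on $q$ and $\kappa$. We assume that $\mu$ exceeds a sufficiently large constant. Then $R\ge r\ge\mu$ is also large.

In this section a frame at time $k$ is fixed, the subscript $k$ is dropped, and probabilities refer to $X_{k+1}$ alone. Let $P(s)=f(s)(sI-H)^{-1}$. The resolvent identity and differentiation give

$$\operatorname{tr}P(s)P(s')=\frac{f(s)-f(s')}{s-s'},\qquad P'=\frac{P(f'I-P)}{f}.\tag{3.1}$$

For real $s$ it follows that

$$\|P\|_F^2=f',\qquad\operatorname{tr}PP'=f''/2,\qquad\|P'\|_F^2=f'''/6.\tag{3.2}$$

**LEMMA 3.1.** *On $J$ we have $|f-1|\le1/100$, $f'\le1/R$ and $V'\le\min(1,26r/R)$. Consecutive points of the frame are at least $R\theta/104$ apart, and all eigenvalues of $H$ are at least $0.9\sqrt R$ from $J$. At real points within distance 2 of $J$,*

$$\tfrac12\le f\le2,\qquad\|P\|_F\le CR^{-1/2},\qquad\|P'\|_F\le CrR^{-2},\qquad|f''|\le CrR^{-5/2}.\tag{3.3}$$

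PROOF. On $J$ we have $|f-1|=|\sigma-V/R|\le29\theta$. Condition (F4) says that $f'\le1/R$, and $f'\ge0$ gives $V'\le1$. A nonnegative concave function is at most twice its average, so $V'\le26r/R$. This and (F2) give the spacing of the frame. The distance to the eigenvalues follows from $\|P\|^2\le f'$.

The oscillation of $f'$ on $J$ is at most $26r/R^2$. Fix $s\in J$ and choose $s'\in J$ with $|s'-s|=\ell:=R\theta$. Put $a=(f(s')-f(s))/(s'-s)$ and $D=P(s')-P(s)$. By (3.1),

$$\|D\|_F^2=f'(s)+f'(s')-2a\le52\,r/R^2.$$

Let $\lambda$ be an eigenvalue of $H$, and let $p$ and $b$ be the corresponding eigenvalues of $P(s)$ and $D$. Since $p=f(s)/(s-\lambda)$, we have

$$b=\frac{(s'-s)(a-p)}{s'-\lambda},\qquad\text{whence}\quad|a-p|\le|b|\Big(1+\frac{|s-\lambda|}{\ell}\Big).\tag{3.4}$$

If $|s-\lambda|\ge\ell$, then $|p|\le2/\ell$. Otherwise $|p|\le a+2|b|$. Now $a\le1/R$, and $1/\ell\le\sqrt r/R$ because $\mu\ge1$. So $|p|\le C\sqrt r/R$ in both cases. Multiplying the inequality in (3.4) by $|p|$ gives

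$$|p(a-p)|\le|b|\,(|p|+2/\ell)\le C|b|\sqrt r/R.$$

Therefore $\|P(aI-P)\|_F\le Cr/R^2$. Since $|f'(s)-a|\le26r/R^2$, the second identity in (3.1) yields $\|P'(s)\|_F\le Cr/R^2$.

Within distance 4 of $J$ we have $|g'|\le C/R$. So $f$ stays in $[1/2,2]$ and has no pole there. By (2.4), moving a distance at most 2 from a point of $J$ multiplies $f'$ and $f'''$ by at most 16. Now (3.3) follows from (3.2) and the Cauchy–Schwarz inequality. □

For $s\in J$ put $\tilde s=s-f(s)$. The map $s\mapsto\tilde s$ is increasing, and direct computation gives

$$\sigma_{k+1}(\tilde s)-\sigma(s)=\frac{V(s)}{R(R-1)},\qquad V_{k+1}(\tilde s)-V(s)=-(R-1)\big(f_{k+1}(\tilde s)-f(s)\big).\tag{3.5}$$

Define

$$\xi=X_{k+1}^*P(\tilde s)X_{k+1}-\operatorname{tr}P(\tilde s),\qquad\xi'=X_{k+1}^*P'(\tilde s)X_{k+1}-\operatorname{tr}P'(\tilde s).$$

Call $s$ *regular* if $|\xi|\le1/10$ and $|\xi'|\le1/10$. Let $\Delta(s)=V_{k+1}(\tilde s)-V(s)$ if $s$ is regular, and $\Delta(s)=0$ otherwise.

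**LEMMA 3.2.** *If $s$ is regular, then $u_k(\tilde s)>0$ and $g_{k+1}(\tilde s)>0$. Under* (a) *and either* (b) *or* (c),

$$|\Delta(s)|\le C(R|\xi'|+rR^{-3/2}),\qquad|\mathsf E\Delta(s)|\le CrR^{-3/2}.\tag{3.6}$$

*The probability that $s$ is not regular is at most $CR^{-q/2}$ under* (b). *Under* (c) *it is at most $Ce^{-c(t+\sqrt R)}$, if $s$ is at distance at least $t\in[0,R]$ from both ends of $J$.*

PROOF. At $\tilde s$ we have $u_k=g(1+\xi)$. Hence (2.3) gives, for regular $s$,

$$g_{k+1}(\tilde s)=\frac{1-f'(\tilde s)}{f(\tilde s)}+\frac{\xi'}{1+\xi}.$$

By Taylor's formula and (3.3), $f(s)=f(\tilde s)+f(s)f'(\tilde s)+O(rR^{-5/2})$. So the first term on the right is $1/f(s)+O(rR^{-5/2})$, and $g_{k+1}(\tilde s)\ge1/2$. Inverting and using (3.5),

$$\Delta(s)=(R-1)f(s)^2\xi'+O\big(R|\xi\xi'|+R\xi'^2+rR^{-3/2}\big).$$

This proves the first bound in (3.6).

For the second, note that $\mathsf E\xi'=0$, and that $|\xi'|\le10(|\xi\xi'|+\xi'^2)$ when $s$ is not regular. By (3.3), $\mathsf E(|\xi\xi'|+\xi'^2)\le CrR^{-5/2}$. This gives the bound on the mean.

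The probability bounds follow from (3.3) and (b) or (c). In the latter case we also use $\|P(\tilde s)\|\le C/(t+\sqrt R)$ and $\|P'(\tilde s)\|_F\le C/R$. □

## 4. Adding the columns.

In the next lemma the recursion $H_{k+1}=H_k-v^{-1}X_{k+1}X_{k+1}^*$ may start at any time $k_0$ from any nonrandom Hermitian matrix. The numbers $v$, $r$, $\theta$ and $y_i$ are kept fixed. Constants may now also depend on $\varepsilon$.

**LEMMA 4.1.** *Suppose there is an $\varepsilon$-frame at time $k_0$, where $\varepsilon\le1/16$. Outside an event of probability at most $C\mu^{1-q/2}$ under* (a) *and* (b), *or $Ce^{-c\mu}$ under* (a) *and* (c), *there are $2\varepsilon$-frames at all times $k_0\le k\le N$. The frame at time $k$ is determined by the columns up to $X_k$, and the spans $J_k$ have the following properties.*

(i) *$J_{k+1}$ lies within distance 2 of $J_k$, and $u_k>0$ on $J_{k+1}$.*

(ii) *The five inner points move according to $s\mapsto\tilde s$.*

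PROOF. Given the frame at time $k$, we select a regular starting point for each $i$. For $|i|\le2$ the only candidate is $s_i$. Under (b) the same is true for $i=\pm3$. Under (c), the candidates for $i=\pm3$ are $s_{\pm3}\mp t$, for integers $0\le t\le R\theta/200$, and we take the regular one with least $t$. By Lemma 3.1 the selected points are in increasing order.

If $s$ is the point selected for $i$, put $\Delta_{k,i}=V_{k+1}(\tilde s)-V_k(s_i)$. If $i$ has no regular candidate, put $\Delta_{k,i}=0$. We stop the construction if some $i$ has no regular candidate, or if $|\sum_{j=k_0}^k\Delta_{j,i}|>\varepsilon r\theta$ for some $i$. All later increments are then set equal to zero.

Suppose we do not stop. The seven points $\tilde s$ span an interval within distance 2 of $J_k$, which therefore contains no eigenvalue of $H_k$. On it $u_k$ is nonincreasing and positive at the right end, hence positive throughout. By (2.3) the interval contains no eigenvalue of $H_{k+1}$. The same monotonicity argument now gives $g_{k+1}>0$ on it. This is (F1).

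Condition (F2) holds with $2\varepsilon$ by the stopping rule. Condition (F3) follows from the first identity in (3.5), because $V_k(s_{-1})<0<V_k(s_1)$ and $|V_k|\le13r\theta$ on $J_k$. Lemma 2.2 now gives the frame at time $k+1$, with properties (i) and (ii).

It remains to bound the probability of stopping. We use

$$\sum_{k<N}rR_k^{-3/2}\le2\sqrt r,\qquad\sum_{k<N}r^2R_k^{-2}\le r,\qquad r\theta=\sqrt{r\mu}.\tag{4.1}$$

Assume (b). The probability that a regular candidate is ever lacking is at most $C\sum_{k<N} R_k^{-q/2}\le Cr^{1-q/2}$. By (3.6) and (4.1), the conditional means of the $\Delta_{k,i}$ have absolute sum at most $C\sqrt r\le\varepsilon r\theta/2$. By (3.3) and (3.6), the $L^q$ norm of $\Delta_{k,i}$ is at most $Cr/R_k$. The inequalities of Burkholder and Doob then bound the $L^q$ norm of the maximal centered partial sum by $C\sqrt r$. The probability of stopping is thus at most

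$$C(r^{1-q/2}+\mu^{-q/2})\le C\mu^{1-q/2}.$$

Assume (c). By Lemmas 3.1 and 3.2, a regular candidate is lacking at time $k$ with probability at most $Ce^{-cR\theta}$. The sum of these probabilities is at most $C\theta^{-1}e^{-c\mu/\theta}\le Ce^{-c\mu/2}$.

Write $\mathsf E_k$ for expectation given the first $k$ columns. Let $t^*$ be the value of $t$ selected for $i=\pm3$. If $t^*=t\ge1$, then candidate $t-1$ was not regular. Since $0\le V'\le1$, we also have $|\Delta_{k,i}|\le t+C+CR|\xi'|$, where $\xi'$ belongs to candidate $t$. By (c) and (3.3), $R^2|\xi'|/r$ has a bounded exponential moment. For small $c_1>0$, the Cauchy–Schwarz inequality therefore gives

$$\mathsf E_k\big[e^{c_1|\Delta_{k,i}|};\,t^*\ge1\big]\le C\sum_{t\ge1}e^{c_1t-c(t+\sqrt R)/2}\le Ce^{-c\sqrt R/2}.$$

Together with (3.6), this shows that for every $i$

$$|\mathsf E_k\Delta_{k,i}|\le CrR^{-3/2},\qquad\mathsf E_k\,\Delta_{k,i}^2e^{c|\Delta_{k,i}|}\le Cr^2R^{-2}.$$

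Hence $\mathsf E_ke^{\alpha\Delta_{k,i}}\le\exp(C|\alpha|rR^{-3/2}+C\alpha^2r^2R^{-2})$ for $|\alpha|\le c$. By (4.1) and the maximal inequality for nonnegative supermartingales, some partial sum exceeds $\varepsilon r\theta$ in absolute value with probability at most

$$14\exp(-\alpha\varepsilon r\theta+C\alpha\sqrt r+C\alpha^2r),\qquad0<\alpha\le c.$$

Taking for $\alpha$ a small multiple of $\theta$ makes this at most $Ce^{-c\mu}$. □

## 5. Proof of Theorem 1.2.

The theorem is trivial for bounded $M$, so we may assume $\mu$ large. Apply Lemma 4.1 with $k_0=0$ and $\varepsilon=1/16$, and suppose the frames exist up to time $N$. We show that $x$ separates exactly.

Let $n_k$ be the number of eigenvalues of $H_k$ below $J_k$. By Lemmas 3.1 and 4.1(i), it is also the number of eigenvalues of $H_k$ below $J_{k+1}$. Adding a rank one term changes this number by at most one, in a direction determined by the sign of $v$. Since $u_k>0$ on $J_{k+1}$, the sign of the determinant in (2.3) decides whether a change occurs. We find

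$$n_{k+1}=n_k\quad\text{if }v>0,\qquad n_{k+1}=n_k-1\quad\text{if }v<0.\tag{5.1}$$

Now $N\in J_0$ and $0\in J_N$. In particular, by (2.2), $x$ is not an eigenvalue of $B$.

If $m(x)<0$, then $w$ and $v$ are positive and $n_0=\#\{i:t_i>w\}=i(x)$. By (2.2) and Sylvester's law of inertia, $n_N=n_0$ is the number of eigenvalues of $B$ above $x$.

If $m(x)>0$, then $w$ and $v$ are negative and $n_0=n$. In this case $n_N=n-N$ is the number of eigenvalues of $B$ below $x$, so $N$ eigenvalues lie above it. □

PROOF OF COROLLARY 1.1. Let $\Gamma(\omega)=\sum_it_i^2/(\omega-t_i)^2$, and define $h>0$ by $h^2=(N-N_0)/(96N)$. For $|\omega-w_0|\le h\rho w_0$ we have $\Gamma''(\omega)\le96N_0/(\rho w_0)^2$. Since $\Gamma'(w_0)=0$, it follows that $\Gamma(\omega)\le N_0+48N_0h^2$, and so $z'(\omega)\ge(N-N_0)/(2N)$.

Note that $x=w_0z'(w_0)+N^{-1}w_0^2\sum_it_i/(w_0-t_i)^2>0$. By Lemma 1.1, $i(x)=j$ and

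$$d\ge\frac{h\rho w_0(N-N_0)}{2N},\qquad m'(x)=\frac{N}{w_0^2(N-N_0)}.$$

Substitute these in (1.2) and apply Theorem 1.2(i). □

## 6. Proof of Theorem 1.3.

Gaussian columns satisfy (a) and (c) with an absolute $\kappa$, so all constants in this section are absolute. By (2.1), the hypothesis of the theorem allows us to take $\mu$ as large, and $\delta$ and $\theta$ as small, as we wish.

We will find an eigenvalue within $O(r\theta)$ of the frame at a time when $O(r)$ columns remain. A change of measure will then carry it across the gap. We begin with an alternative at time 0.

**LEMMA 6.1.** *There is an absolute $\varepsilon_0>0$ such that at least one of the following holds.*

(A) *No straight line passes within vertical distance $\varepsilon_0r\theta$ of all four points $(i\theta,y_i)$, $-1\le i\le2$.*

(B) *$H_0$ has an eigenvalue within $12N\delta$ of $N$.*

PROOF. Let $x_*$ be a point of $S$ nearest to $x$. The function $-1/m$ maps the interval between $x$ and $x_*$ onto an interval between $w$ and some $w_*$. As $z$ is bounded there, $w_*$ is finite and is not a pole of $z$. On this interval $z'$ is positive and concave, so $d\ge z'(w)|w_*-w|/2$. That is, $|w_*-w|\le2\delta|w|$. Thus $w_*\ne0$, and Lemma 1.1 forces $z'(w_*)=0$.

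Put $s_*=Nw/w_*$ and $L=3N\delta$, so that $|s_*-N|\le L$. At $s_*$, the quantity $e$ in (2.5) satisfies $|e|=d/|w_*|\le3r\delta/N$. Hence

$$f_0'(s_*)-f_0'(N)\ge r/N^2.\tag{6.1}$$

Suppose (B) fails. Then $|g_0'|\le4/N$ within $2L$ of $N$, so $f_0$ has no pole there. By (2.4), $f_0'''$ varies by at most a factor 81 on $[N-L,N+L]$.

Suppose (A) fails too. Taking second and third differences, we find a point of this interval with $|f_0''|\le C\varepsilon_0r/(N^3\theta)$, and a point with $f_0'''\le C\varepsilon_0r/(N^4\theta^2)$. Since $L\le CN\theta$, integration gives $|f_0'(s_*)-f_0'(N)|\le C\varepsilon_0r/N^2$. For small $\varepsilon_0$ this contradicts (6.1). □

Run the construction of Lemma 4.1 from time 0 with $\varepsilon=\min(\varepsilon_0/4,1/48)$. For a constant $\Lambda\ge4$, let $k_1$ be the first $k\ge0$ with $R_k\le\Lambda r$. At that time $2r\le\tau\le\Lambda r$.

**LEMMA 6.2.** *There are absolute constants $\Lambda$ and $K$ such that, with probability at least $1/2$, the construction reaches time $k_1$ and $H_{k_1}$ has an eigenvalue within $Kr\theta$ of $\tau$.*

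PROOF. *Case* (A). Suppose the construction reaches $k_1$, and that all eigenvalues are then farther than $\Lambda'r\theta$ from $J$. By (3.1) and (3.2), on $J$,

$$|V''|=R|f''|\le CRf'(f'+\|P\|)\le C\big(R^{-1}+(\Lambda'r\theta)^{-1}\big).$$

So on $J$ the function $V$ differs from its tangent at $\tau$ by at most $C(\Lambda\theta+\Lambda^2/\Lambda')r\theta$. As a function of $\sigma$, this tangent has slope at most $26r$.

By (3.5) and Lemma 4.1(ii), the inner points satisfy $|\sigma_{k_1}(s_i)-i\theta|\le26\theta/\Lambda$. By (F2), the four points in (A) therefore lie within vertical distance

$$\big(2\varepsilon+C/\Lambda+C\Lambda\theta+C\Lambda^2/\Lambda'\big)\,r\theta$$

of a line. Choosing $\Lambda$ large, then $\Lambda'$ large, then $\theta$ small, we contradict (A). Lemma 4.1 now gives the assertion.

*Case* (B). Fix a side of the frame on which the eigenvalue in (B) lies. Upper signs refer to the right side and lower signs to the left. Let $\lambda_k$ be the eigenvalue of $H_k$ nearest to $J_k$ on that side, and put $\rho_k=|\sigma_k(\lambda_k)|$. Then $\rho_0\le K_1\theta$, where $K_1=12\cdot10^7$.

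Consider a time $k<k_1$ at which the frame exists and $\rho_k\le100K_1\theta$. Move from $\tau$ toward $\lambda_k$, and stop at the first point $s^\circ$ at which

$$|s^\circ-\lambda_k|=\sqrt R/2\qquad\text{or}\qquad|g(s^\circ)-1|=1/3.$$

By Lemma 3.1, $s^\circ$ lies between $J$ and $\lambda_k$. The matrix $(s^\circ I-H)^{-1}-(\tau I-H)^{-1}$ is semidefinite. Its trace is at most 1 in absolute value, and its norm is at most $CR^{-1/2}$. Consequently

$$\|(s^\circ I-H)^{-1}\|\le2R^{-1/2},\qquad\|(s^\circ I-H)^{-1}\|_F^2\le CR^{-1/2}.$$

Let $Y$ be the squared modulus of the component of $X_{k+1}$ along a unit eigenvector for $\lambda_k$. Put $u^\circ(s)=u_k(s)-Y/(s-\lambda_k)$ and $U=u^\circ(s^\circ)$. Given the past, $U$ is independent of $Y$, has mean $g(s^\circ)+O(R^{-1/2})$, and has variance $O(R^{-1/2})$. By (c), the event $G=\{U\ge1/2,\ Y\le\sqrt R/10\}$ fails with probability at most $Ce^{-c\sqrt R}$. Expanding $1/U$ about the mean of $U$ gives

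$$\mathsf E_k[Y/U;\,G]=f(s^\circ)+O(R^{-1/2}).\tag{6.2}$$

Suppose $G$ occurs and the construction continues, and put $s'=\lambda_k-Y/U$. We claim that $\pm\lambda_{k+1}\le\pm s'$.

On the right side, $s'\in(s^\circ,\lambda_k)$, so $u_k(s')=u^\circ(s')-U\le0$. Since $u_k>0$ on $J_{k+1}$, it has a zero between $J_{k+1}$ and $s'$. By (2.3) this zero is an eigenvalue of $H_{k+1}$.

On the left side, if $H_k$ has a second eigenvalue in $[s',\lambda_k]$, counting multiplicity, interlacing gives an eigenvalue of $H_{k+1}$ there. Otherwise $u_k(s')\ge0$, while $u_k(s)\to-\infty$ as $s\uparrow\lambda_k$, and we get the same conclusion. This proves the claim, which can be written

$$(R-1)\rho_{k+1}\le R\rho_k\mp(Y/U-1).\tag{6.3}$$

The right side is positive on $G$, since $R\rho_k\ge0.9\sqrt R$.

Next we show that

$$\pm(f(s^\circ)-1)\ge\rho_k-C(R^{-1/2}+r\theta/R).\tag{6.4}$$

If $|g(s^\circ)-1|=1/3$, the left side is at least $1/4\ge\rho_k$. Otherwise $\pm\sigma(s^\circ)=\rho_k-R^{-1/2}/2$. The function $V'$ is concave on the interval spanned by $J$ and $s^\circ$, whose length is at most $CR\theta\le C|J|$. On $J$ it lies in $[0,26r/R]$, so $V'\le Cr/R$ on the whole interval. Thus $\pm V(s^\circ)\le Cr\theta$, and (6.4) follows from $f-1=\sigma-V/R$.

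Let $Z_k=\rho_k$, with two modifications. The process is frozen once it exceeds $100K_1\theta$. If, before that, $G$ fails or the construction stops, it is set to zero and kept there. By (6.2)–(6.4),

$$\mathsf EZ_{k_1}\le K_1\theta+C\sum_{k<k_1}\big(R_k^{-3/2}+r\theta R_k^{-2}\big)\le\big(K_1+C\mu^{-1/2}+C/\Lambda\big)\theta\le2K_1\theta$$

for large $\mu$ and $\Lambda$. So the process is frozen with probability at most $1/50$. For large $\mu$, it is set to zero with probability at most $1/4$. In the remaining case, $|\lambda_{k_1}-\tau|\le100K_1\Lambda r\theta$. □

We now finish the proof of Theorem 1.3. Enlarge $K$ so that $K\ge16\Lambda+1$, and take $\theta$ so small that $K\theta\le1/10$. Condition on the first $k_1$ columns, on the event of Lemma 6.2. Let $\lambda$ be the eigenvalue found there, with unit eigenvector $\phi$.

Let $\lambda'$ be whichever of $\tau\pm Kr\theta$ lies on the other side of $J$. It is at distance at least $r\theta$ from $J$. Both $\lambda$ and $\lambda'$ are positive, and $a=\lambda/\lambda'$ satisfies $|a-1|\le2K\theta$. Put

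$$W=I+(\sqrt a-1)\phi\phi^*,\qquad H'=W^{-1}H_{k_1}W^{-1}.$$

Thus $H'$ is $H_{k_1}$ with $\lambda$ replaced by $\lambda'$.

On $J$, this replacement changes $g$ by at most $C(R^{-1/2}+(r\theta)^{-1})$. Hence it changes $V$ by at most $C(\sqrt r+1/\theta)$, which is below $\varepsilon r\theta$ for large $\mu$. By Lemma 2.2, $H'$ has a $3\varepsilon$-frame at time $k_1$. The number of eigenvalues below this frame differs by one from $n_{k_1}$.

Apply Lemma 4.1 and (5.1) to $H'$. With probability at least $1/2$, the number of negative eigenvalues of $H'-v^{-1}\sum_{j>k_1}X_jX_j^*$ differs by one from the number that $H_N$ has under exact separation. By congruence, the same is true of

$$H_{k_1}-v^{-1}\sum_{j>k_1}(WX_j)(WX_j)^*.$$

In other words, exact separation fails with probability at least $1/2$ when the last $\tau$ columns are given the law of the $WX_j$.

The density of this law with respect to the true one has second moment

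$$\big(1-(a-1)^2\big)^{-\beta\tau/2}\le e^{Cr\theta^2}=e^{C\mu},$$

where $\beta=1$ in the real case and $\beta=2$ in the complex case. By the Cauchy–Schwarz inequality, the true conditional probability of failure is at least $\frac14e^{-C\mu}$. Therefore $\pi(x)\ge\frac18e^{-C\mu}$, and this is at least $e^{-CM}$ after enlarging $C$. □
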